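# On Approximating Monotone Functions by Monotone Formulas under Product Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that under any product distribution, a monotone Boolean function on $n$ variables with total influence at most $K$ is $\epsilon$-approximated by a monotone formula of size $\exp(O((K/\epsilon)^2\log^2 n))$. Under the uniform distribution, size $\exp(O((K/\epsilon)^4))$ suffices for every $n$. This is an exponential improvement on the bound given by Friedgut's junta theorem. We also show that every monotone function in $AC^0$ has monotone formulas of quasipolynomial size and quasipolynomially small error under any product distribution. Thus, on average, the negations in an $AC^0$ circuit for a monotone function save at most a quasipolynomial factor in size. The construction is algorithmic. It yields learning algorithms for these classes whose hypotheses are monotone formulas.

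## 1 Introduction

A Boolean function is *monotone* if raising an input bit never lowers its value. A circuit or formula is *monotone* if it uses only AND and OR gates. Every monotone function has a monotone formula, but an efficient way of computing it may need negations. The same mismatch appears in learning theory. Fourier-based algorithms learn many classes of monotone functions, yet their hypotheses are signs of polynomials and need not be monotone even as functions.

This paper asks what it costs to remove negations when a small probability of error is allowed. We show that the cost is governed by total influence, the same parameter that governs Fourier-based learning.

### 1.1 Previous Work

Servedio [30] showed that monotone functions computed by depth $d$ circuits of size $2^{O((\log n)^{1/(d+1)})}$ can be learned to constant accuracy in polynomial time under constant-bounded product distributions. He pointed out that this class is larger than the corresponding class of monotone circuits, by a theorem of Okol'nishnikova [25] and Ajtai and Gurevich [1]. That theorem concerns exact computation, whereas a learner sees a function only up to small error. Kalai [19] asked whether the separation survives approximation.

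The exact separation has since been strengthened. Chen, Oliveira and Servedio [9] gave a monotone function in $AC^0$ which needs exponential size monotone circuits at every constant depth. Cavalar and Oliveira [8] proved quasipolynomial lower bounds for monotone formulas. Cavalar *et al.* [7] proved quasipolynomial lower bounds for monotone circuits of any depth, and asked whether an exponential bound holds. In the other direction, [8] gives a monotone simulation of depth $d$, size $M$ circuits in size $2^{n-n/O(\log M)^{d-1}}$.

For approximation, Blais *et al.* [3] showed that negations help DNF approximators, and Rossman [27] proved correlation bounds against monotone formulas. To our knowledge no upper bound of the form $2^{n^{o(1)}}$ was known for approximating the monotone functions in $AC^0$ by monotone circuits.

A second line of work describes functions of small total influence. A depth $d$, size $M$ circuit has total influence $O(\log M)^{d-1}$ [5, 23]. Benjamini, Kalai and Schramm [2] conjectured a converse for monotone functions, and O'Donnell and Wimmer [24] refuted it. Friedgut [11] showed that a function of total influence $K$ under the uniform distribution is $\epsilon$-close to a function of $2^{O(K/\epsilon)}$ variables. This gives monotone formulas of size doubly exponential in $K/\epsilon$, and it says nothing once $K$ exceeds $\log n$.

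For biased distributions there are structure theorems of Friedgut and Bourgain [12] and of Hatami [17], and Friedgut's conjecture on approximation by monotone DNF of bounded width has recently been proved (see [10]). DNF approximators cannot avoid the double exponential, since some monotone functions of total influence $O(\log n)$ need $2^{\Omega(n/\log n)}$ terms [24].

Finally, Lange, Rubinfeld and Vasilyan [21] and Lange and Vasilyan [22] learn arbitrary monotone functions under the uniform distribution, with hypotheses that are monotone as functions, in time $2^{\tilde O(\sqrt n/\epsilon)}$.

### 1.2 Our Results

We give a single algorithm which turns a hypothesis into a monotone formula, and we analyze it in two ways. Both analyses hold for every product distribution, with no restriction on the biases.

The first shows that a monotone function of total influence at most $K$ has an $\epsilon$-approximating monotone formula of size
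$$\exp\big(O((K/\epsilon)^2\log^2 n)\big)$$
(Theorem 5). This bound is meaningful even when $K$ is a small power of $n$. Under the uniform distribution it gives size $\exp(O((K/\epsilon)^4))$, and size $2^{\Omega(K)}$ is sometimes necessary (Corollary 6). It also shows that a monotone property which is hard on average for monotone formulas must have a sharp threshold (Corollary 7).

The second shows that a monotone function computed by a depth $d$ circuit of size $M\geqslant n$ has an $\epsilon$-approximating monotone formula of size
$$\exp\big(O((\log M)^{2d-1}\log^3(M/\epsilon))\big)$$
(Theorem 10). So the exponential separation asked about in [7] cannot hold on average under any product distribution. Our formulas have quasipolynomial size and polylogarithmic depth. We do not obtain polynomial size or constant depth.

In Section 5 we use these theorems to learn with monotone formulas as hypotheses. Monotone functions of polylogarithmic total influence are learnable in this way in quasipolynomial time, and under the uniform distribution this holds even agnostically. The small constant-depth circuits of [30] are learnable in this way in polynomial time, with $2d+2$ in place of $d+1$ in the size bound.

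The formula evaluates a game. Fix a random string $r$, and let $x$ be the input. The players go through the coordinates in order. One of them may change a 0 of $r$ to a 1 where $x_i=1$, and the other may change a 1 to a 0 where $x_i=0$. Each change has a small price, and the final string determines the payoff.

The value of this game is monotone in $x$. Since $(r_i,x_i)$ is equally likely to be $(0,1)$ or $(1,0)$, the errors introduced by the two players cancel on average, except where coordinate $i$ is pivotal. A slight discount on each move lets us stop the game after a few moves, which makes the formula small. The discount disturbs the cancellation, and we repair this by choosing the prices at random.

Without prices or discounts, each round is the classical operation of sorting a function along one coordinate [13, 20]. Games in which players set the inputs of a monotone function appear in [26]. Reducing a product distribution to the uniform distribution on a random subcube is in the spirit of [4]. Our algorithm reads its input only on one small Hamming ball, as Gopalan *et al.* [14] do for functions of small *maximum* sensitivity.

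Section 2 gives definitions. Section 3 presents the algorithm and the first analysis, and Section 4 gives the second.

## 2 Preliminaries

Boolean functions map $\{0,1\}^n$ to $\{-1,1\}$, where 1 means true. We assume $n\geqslant2$, and $\log$ has base 2. We write $x^{\oplus i}$ for $x$ with bit $i$ flipped.

A *monotone formula* is a tree of AND and OR gates of fanin two whose leaves are variables or constants. Its *size* is the number of leaves labeled by variables. A monotone formula of size $S$ can be rebalanced to depth $O(\log S)$ [31]. A *circuit* has AND and OR gates of unbounded fanin and may have negated inputs. Its size is its number of gates. The depth $d\geqslant2$ is always a fixed constant.

Throughout, $\mathcal D$ is a product distribution with $\Pr[x_i=1]=\mu_i$. It is *constant-bounded* if all $\mu_i$ lie in $[c,1-c]$ for a constant $c>0$. We write $\mathrm{error}(h,f)=\Pr_{\mathcal D}[h\neq f]$, and say that $h$ *$\epsilon$-approximates* $f$ if this is at most $\epsilon$. We always take $0<\epsilon<1$.

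### 2.1 The Learning Model

A learner receives independent examples $\langle x,f(x)\rangle$ with $x$ drawn from $\mathcal D$. With probability at least $1-\delta$ it must output an $\epsilon$-approximator of $f$. It is not told the $\mu_i$.

In the *agnostic* model the labels $y\in\{-1,1\}$ are arbitrary. The learner must achieve $\Pr[h(x)\neq y]\leqslant\mathrm{opt}+\epsilon$, where $\mathrm{opt}$ is the least error of any function in the class.

### 2.2 Influence and Random Restrictions

The influence of $x_i$ on $f$ and the *total influence* of $f$ are
$$I_{\mathcal D,i}(f)=\Pr_{\mathcal D}[f(x)\neq f(x^{\oplus i})],\qquad I_{\mathcal D}(f)=\sum_{i=1}^n4\mu_i(1-\mu_i)I_{\mathcal D,i}(f).$$
For the uniform distribution this is the usual average sensitivity.

Let $x'$ be obtained from $x\sim\mathcal D$ by resampling the coordinates in a set $A$. Resampling them one at a time shows that
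$$\Pr[f(x)\neq f(x')]\leqslant\sum_{i\in A}2\mu_i(1-\mu_i)I_{\mathcal D,i}(f).\tag{1}$$

A *$p$-random restriction* independently leaves each variable free with probability $p$, and otherwise sets it to a uniform bit. We use the following form of the switching lemma, which rests on work of Håstad [16]. See Rossman [28] and Harsha, Molli and Shankar [15].

**Lemma 1** *Let $f$ be computed by a depth $d$ circuit with at most $M$ gates and at most $M$ variables, where $M\geqslant2$. There is a $\lambda=O((\log M)^{d-1})$, depending only on $M$ and $d$, such that for all $p$ and all integers $s\geqslant1$, a $p$-random restriction of $f$ has decision tree depth at least $s$ with probability at most $(p\lambda)^s$.*

## 3 Functions of Small Total Influence

### 3.1 A Comparison with a Random Price

Fix $0<\tau\leqslant1$ and an integer $L\geqslant2$, and put
$$\gamma=\frac{\tau^2}{16L}.$$
A *random price* is $t=2\tau-J\tau/L$, where $J\in\{0,\ldots,L\}$ satisfies $\Pr[J\geqslant j]=2^{-j}$ for $0\leqslant j\leqslant L$. Thus $\tau\leqslant t\leqslant2\tau$.

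For $a,b\in[-1,1]$ define
$$\mathrm{hi}(a,b)=\max\{a,\ (1-\gamma)b-t\},\qquad \mathrm{lo}(a,b)=\min\{b,\ (1-\gamma)a+t\}.$$
Both take values in $[-1,1]$, and both are nondecreasing in $a$ and $b$.

Sorting two numbers does not increase their squared distance from a sorted pair. The next lemma shows that this comparison has almost the same property.

**Lemma 2** *Let $a,b\in[-1,1]$ and $-1\leqslant\alpha\leqslant\beta\leqslant1$. Then*
$$E_t\big[(\mathrm{lo}(a,b)-\alpha)^2+(\mathrm{hi}(a,b)-\beta)^2\big]\leqslant(a-\alpha)^2+(b-\beta)^2+4\tau(\beta-\alpha)+2^{-L}.$$

**Proof:** Let $\Delta=b-a$ and $\sigma=\max\{\Delta-t,0\}$. If $\gamma$ were zero, hi and lo would equal $a+\sigma$ and $b-\sigma$ respectively, both of which lie in $[-1,1]$. We have $\Delta-\sigma=\min\{\Delta,t\}$ and $\sigma(\Delta-\sigma)=\sigma t$. Expanding the squares gives
$$\begin{aligned}
&(b-\sigma-\alpha)^2+(a+\sigma-\beta)^2-(a-\alpha)^2-(b-\beta)^2\\
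&\qquad=2(\beta-\alpha)(\Delta-\sigma)-2\sigma(\Delta-\sigma)\\
&\qquad\leqslant4\tau(\beta-\alpha)-2\tau\sigma.
\end{aligned}$$

The discount changes each of hi and lo by at most $\gamma$, and hence changes each square by at most $4\gamma$. It changes nothing if $t\geqslant\Delta+\gamma$, since then $\mathrm{hi}=a$ and $\mathrm{lo}=b$ with or without it. So it is enough to prove
$$8\gamma\Pr[t<\Delta+\gamma]\leqslant2\tau E[\sigma]+2^{-L}.\tag{2}$$

Let $j$ be the least value of $J$ for which $t<\Delta+\gamma$. If there is none, (2) is trivial. Otherwise the left side of (2) equals $8\gamma2^{-j}$.

If $j\geqslant L-1$, this is at most $16\gamma2^{-L}\leqslant2^{-L}$.

If $j\leqslant L-2$, then $J\geqslant j+2$ with probability $2^{-j-2}$. In that event $\sigma\geqslant2\tau/L-\gamma\geqslant\tau/L$. Hence
$$2\tau E[\sigma]\geqslant\frac{\tau^2}{2L}\,2^{-j}=8\gamma2^{-j}.\qquad\blacksquare$$

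### 3.2 The Algorithm

Let $g:\{0,1\}^n\to[-1,1]$, and let $t_1,\ldots,t_n$ be prices. We define $V_i^k(u,x)$, the value of the game on input $x$ when the current string is $u$, the first $i$ coordinates have been played, and $k$ moves remain. We allow $k=\infty$, with $\infty-1=\infty$.

Put $V_i^0=0$ for all $i$. For $k\geqslant1$, put $V_n^k(u,x)=g(u)$ and
$$V_{i-1}^k(u,x)=\begin{cases}
V_i^k(u,x)&\text{if }u_i=x_i,\\[2pt]
\max\{V_i^k(u,x),\ (1-\gamma)V_i^{k-1}(u^{\oplus i},x)-t_i\}&\text{if }u_i=0,\ x_i=1,\\[2pt]
\min\{V_i^k(u,x),\ (1-\gamma)V_i^{k-1}(u^{\oplus i},x)+t_i\}&\text{if }u_i=1,\ x_i=0.
\end{cases}\tag{3}$$
All these values lie in $[-1,1]$. The function $V_i^k$ does not depend on $x_1,\ldots,x_i$ or on $t_1,\ldots,t_i$.

For real $\theta$ we define a monotone formula $F_i^k(u,\theta)$ in the variables $x$. If $k=0$ or $i=n$, it is the constant truth value of "$V_i^k\geqslant\theta$". For $k\geqslant1$ the remaining formulas are
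$$F_{i-1}^k(u,\theta)=\begin{cases}
F_i^k(u,\theta)\vee\Big(x_i\wedge F_i^{k-1}\big(u^{\oplus i},\frac{\theta+t_i}{1-\gamma}\big)\Big)&\text{if }u_i=0,\\[6pt]
F_i^k(u,\theta)\wedge\Big(x_i\vee F_i^{k-1}\big(u^{\oplus i},\frac{\theta-t_i}{1-\gamma}\big)\Big)&\text{if }u_i=1.
\end{cases}\tag{4}$$

The algorithm `Monotonize` has oracle access to $g$ and takes parameters $\tau,L,w,\theta$. Unless we say otherwise, $w=\lceil1/\gamma\rceil$ and $\theta=0$.

- Put the variables in a uniformly random order, and renumber them in that order.
- Draw one string $r$ from $\mathcal D$, and draw independent random prices $t_1,\ldots,t_n$.
- Output $F=F_0^w(r,\theta)$.

The random order is needed only in Section 4.

**Lemma 3** *For every finite $k$ the following hold.*

1. *$F_i^k(u,\theta)$ is true at $x$ if and only if $V_i^k(u,x)\geqslant\theta$.*
2. *$F_i^k(u,\theta)$ has size $\sum_{j=1}^k\binom{n-i}{j}$.*
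3. *$|V_i^k(u,x)-V_i^\infty(u,x)|\leqslant(1-\gamma)^k$.*

**Proof:** Each claim is immediate if $k=0$ or $i=n$. We use downward induction on $i$.

Claim 1 follows by comparing (4) with (3). For claim 2, each line of (4) adds one variable to its two subformulas, and Pascal's rule applies.

For claim 3, replacing $k$ by $\infty$ changes the first argument of a maximum or minimum in (3) by at most $(1-\gamma)^k$. It changes the second by at most $(1-\gamma)(1-\gamma)^{k-1}$. ■

The output therefore has size at most $\min\{(n+1)^w,2^n\}$. It is built in time polynomial in this bound and $w$, and $g$ is queried only within Hamming distance $w$ of $r$. With the default parameters,
$$F(x)=1\ \Rightarrow\ V_0^\infty(r,x)\geqslant-1/e,\qquad F(x)=-1\ \Rightarrow\ V_0^\infty(r,x)\leqslant1/e.\tag{5}$$

### 3.3 Passing to a Subcube

Let $r$ and $x$ be independent draws from $\mathcal D$. Call coordinate $i$ *free* if $r_i\neq x_i$. Let $Q$ be the subcube of strings which agree with $r$ and $x$ on all other coordinates.

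The outcomes $(r_i,x_i)=(0,1)$ and $(1,0)$ have the same probability. Hence, conditioned on $Q$, the string $x$ is uniform in $Q$ and $r$ is the opposite vertex of $Q$.

Fix $Q$. For $z\in Q$, let $z^{[i]}$ be $z$ with every free coordinate after $i$ flipped, and put
$$v_i(z)=V_i^\infty(z^{[i]},z).$$
Then $v_n=g$ on $Q$, and $v_0(x)=V_0^\infty(r,x)$. If $i$ is not free, then $v_{i-1}=v_i$.

Suppose $i$ is free. Let $z^0,z^1\in Q$ differ only in coordinate $i$, where they have values 0 and 1 respectively. We call $(z^0,z^1)$ an *$i$-edge*. We have $(z^1)^{[i-1]}=(z^0)^{[i]}$ and $(z^0)^{[i-1]}=(z^1)^{[i]}$. Since $V_i^\infty(u,x)$ does not depend on $x_i$, equation (3) becomes
$$v_{i-1}(z^1)=\mathrm{hi}\big(v_i(z^0),v_i(z^1)\big),\qquad v_{i-1}(z^0)=\mathrm{lo}\big(v_i(z^0),v_i(z^1)\big).\tag{6}$$
The price here is $t_i$, which is independent of $v_i$.

**Lemma 4** *For every $g:\{0,1\}^n\to[-1,1]$, every monotone Boolean function $f$, and every order of the variables,*
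$$E_{r,x,t}\big[(V_0^\infty(r,x)-f(x))^2\big]\leqslant E_{\mathcal D}[(g-f)^2]+2\tau I_{\mathcal D}(f)+n2^{-L}.$$

**Proof:** Fix $Q$, and let $\Phi_i=E_tE_{z\in Q}[(v_i(z)-f(z))^2]$.

For free $i$, apply Lemma 2 to each $i$-edge with $\alpha=f(z^0)$ and $\beta=f(z^1)$. Monotonicity gives $\alpha\leqslant\beta$. The difference $\beta-\alpha$ is 2 if $f$ changes along the edge and 0 otherwise. Each edge has two endpoints, so
$$\Phi_{i-1}\leqslant\Phi_i+4\tau\Pr_{z\in Q}[f(z)\neq f(z^{\oplus i})]+2^{-L}.$$

Sum over the free coordinates and average over $Q$. The average of $\Phi_0$ is the left side of the lemma, and the average of $\Phi_n$ is $E_{\mathcal D}[(g-f)^2]$. The middle terms add up to
$$4\tau\sum_i\Pr[r_i\neq x_i\text{ and }f(x)\neq f(x^{\oplus i})]=4\tau\sum_i2\mu_i(1-\mu_i)I_{\mathcal D,i}(f)=2\tau I_{\mathcal D}(f).$$
The first equality holds because the event $f(x)\neq f(x^{\oplus i})$ does not depend on $x_i$. ■

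### 3.4 Approximating Functions of Small Total Influence

Let $g$ be Boolean, and let $I_{\mathcal D}(f)\leqslant K$ with $K\geqslant1$. If $F(x)\neq f(x)$, then (5) gives
$$(V_0^\infty(r,x)-f(x))^2\geqslant(1-1/e)^2>1/3.$$
Since $E_{\mathcal D}[(g-f)^2]=4\,\mathrm{error}(g,f)$, Lemma 4 yields
$$E[\mathrm{error}(F,f)]\leqslant12\,\mathrm{error}(g,f)+6\tau K+3n2^{-L}.$$

Take $\tau=\epsilon/(12K)$ and $L=\lceil\log(6n/\epsilon)\rceil$. The last two terms then total at most $\epsilon$, and $w=O((K/\epsilon)^2\log(n/\epsilon))$. We bound the size by $(n+1)^w$ if $\epsilon\geqslant1/n$, and by $2^n$ otherwise. This proves our first main result.

**Theorem 5** *Let $\mathcal D$ be any product distribution, let $K\geqslant1$, and let $f$ be a monotone Boolean function with $I_{\mathcal D}(f)\leqslant K$. Given any Boolean function $g$, algorithm* `Monotonize` *outputs a monotone formula $F$ with*
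$$E[\mathrm{error}(F,f)]\leqslant12\,\mathrm{error}(g,f)+\epsilon.$$
*The size of $F$ and the running time are $\exp(O((K/\epsilon)^2\log^2n))$. In particular, taking $g=f$, some monotone formula of this size $\epsilon$-approximates $f$.*

**Corollary 6** *Under the uniform distribution, every monotone function of total influence at most $K$, where $K\geqslant1$, is $\epsilon$-approximated by a monotone formula of size $\exp(O((K/\epsilon)^4))$.*

**Proof:** By Friedgut's theorem [11], $f$ is $\epsilon/12$-approximated by a function of $2^{O(K/\epsilon)}$ variables. Set all the other variables of $f$ at random. The resulting function $f'$ is monotone. Its expected distance from $f$ is at most $\epsilon/6$, and its expected total influence is at most $K$.

By Markov's inequality, some setting has distance at most $\epsilon/2$ and total influence at most $3K$. Apply Theorem 5 to this $f'$ with accuracy $\epsilon/2$. ■

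An exponential dependence on $K$ is necessary. The OR of $2^k$ disjoint terms of length $k$ has total influence $O(k)$. A formula which approximates it to a small constant error must read a variable from at least half of the terms.

**Corollary 7** *Let $f$ be any monotone function and let $0<\xi\leqslant1$. Let $0<p_1<p_2<1$ satisfy $\ln\frac{p_2}{1-p_2}-\ln\frac{p_1}{1-p_1}\geqslant\xi$. Then for some $p\in[p_1,p_2]$, a monotone formula of size $\exp(O(\log^2n/(\xi\epsilon)^2))$ $\epsilon$-approximates $f$ under the distribution with all $\mu_i=p$.*

**Proof:** By Russo's formula [29], the derivative of $\Pr[f=1]$ with respect to $\ln\frac p{1-p}$ is $I_{\mathcal D}(f)/4$. The mean value theorem gives a $p$ with $I_{\mathcal D}(f)\leqslant4/\xi$. Now apply Theorem 5. ■

For example, fix $\epsilon$ and suppose that $\epsilon$-approximating $f$ needs monotone formula size $\exp(n^c)$ throughout its threshold window. Then that window has width $O(n^{-c/2}\log n)$ on the scale of $\ln\frac p{1-p}$.

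## 4 Constant-Depth Circuits

The exponent in Theorem 5 is polynomial in $1/\epsilon$, because we charged an error of order $\tau$ for every pivotal edge. For constant-depth circuits we can make the exponent polylogarithmic in $1/\epsilon$. We give the player who ought to win an allowance from which to pay the prices, and count only losses beyond that allowance.

### 4.1 Some One-Sided Lemmas

Let $\psi(y)=\max\{y,0\}^2$. This function is convex and nondecreasing.

**Lemma 8** *Let $a,b\in[-1,1]$ and $-1\leqslant\alpha\leqslant\beta\leqslant1$. Write* hi *and* lo *for $\mathrm{hi}(a,b)$ and $\mathrm{lo}(a,b)$. Then:*

1. *$E_t[\psi(\alpha-\mathrm{lo})+\psi(\alpha-\mathrm{hi})]\leqslant\psi(\alpha-a)+\psi(\alpha-b)+2^{-L}$.*
2. *For every price $t$, $\ \psi(\alpha-\mathrm{lo})+\psi(\beta-3\tau-\mathrm{hi})\leqslant\psi(\alpha-a)+\psi(\beta-b)$.*

**Proof:** For claim 1, replace $a$ by $\min\{a,\alpha\}$ and $b$ by $\min\{b,\alpha\}$. The right side is unchanged, and the left side can only grow. Now use $\psi(y)\leqslant y^2$ and Lemma 2 with $\beta=\alpha$.

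For claim 2, the inequalities $\gamma\leqslant t$ and $t+\gamma\leqslant3\tau$ give
$$\mathrm{lo}\geqslant\min\{a,b\},\qquad\mathrm{hi}\geqslant\max\{a,b\}-3\tau.$$
This settles the case $a\leqslant b$.

If $a>b$, the left side is at most $\psi(\alpha-b)+\psi(\beta-a)$. These two arguments lie between $\alpha-a$ and $\beta-b$, and they have the same sum as those endpoints. The claim follows by convexity. ■

Fix a monotone $f$, an order of the variables, and the subcube $Q$. Define
$$\Lambda_i(\kappa)=E_tE_{z\in Q}\big[\mathbf 1_{f(z)=1}\,\psi(\kappa-v_i(z))\big].$$

Let $P=\{i_0+1,\ldots,i_1\}$ be an interval of coordinates. A *fiber* of $P$ is a maximal subset of $Q$ whose points all agree outside $P$. Call a fiber *good* if $f$ restricted to it has a decision tree of depth at most $s$. Let $\pi(P)$ be the fraction of fibers which are not good.

**Lemma 9** *If $3\tau s\leqslant\kappa\leqslant1$, then*
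$$\Lambda_{i_0}(\kappa-3\tau s)\leqslant\Lambda_{i_1}(\kappa)+4\pi(P)+|P|2^{-L}.$$

**Proof:** For $i\in P$, the step (6) acts within each fiber. The fibers which are not good contribute at most $4\pi(P)$ to the left side. So fix a good fiber.

A *certificate* for a point $z$ of the fiber is a set $C$ of free coordinates in $P$ such that $z$ is 1 on $C$, and $f=1$ at every point of the fiber which is 1 on $C$. Every $z$ with $f(z)=1$ has a certificate of size at most $s$. Indeed, by monotonicity, the ones on its decision tree path form a certificate.

For such a $z$ and for $i_0\leqslant i\leqslant i_1$, let
$$c_i(z)=\min_C|C\cap\{i+1,\ldots,i_1\}|,\qquad \ell_i(z)=\kappa-3\tau c_i(z),$$
where $C$ ranges over the certificates for $z$. If $f(z)=-1$, put $\ell_i(z)=-1$. Such a point has $\psi(\ell_i(z)-v_i(z))=0$.

We have $\ell_{i-1}\leqslant\ell_i$ everywhere. Where $f=1$ we have $\ell_{i_1}=\kappa$ and $\ell_{i_0}\geqslant\kappa-3\tau s\geqslant0$. It therefore suffices to show that passing from $i$ to $i-1$ increases the expected average of $\psi(\ell_i-v_i)$ over the fiber by at most $2^{-L}$.

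Nothing changes if $i$ is not free. Otherwise take an $i$-edge $(z^0,z^1)$, and put $\alpha=\ell_i(z^0)$ and $\beta=\ell_i(z^1)$. Every certificate for $z^0$ is a certificate for $z^1$, so $\alpha\leqslant\beta$. There are two cases.

1. Suppose $\alpha=\beta$. Then the first part of Lemma 8 and the inequality $\ell_{i-1}\leqslant\ell_i$ give the required bound on this edge.

2. Suppose $\alpha<\beta$. A certificate for $z^1$ which contains $i$ has at least $c_i(z^1)+1$ elements in $\{i,\ldots,i_1\}$. One which omits $i$ is a certificate for $z^0$, so it has at least $c_i(z^0)\geqslant c_i(z^1)+1$ such elements. Hence $\ell_{i-1}(z^1)\leqslant\beta-3\tau$. Since $\ell_{i-1}(z^0)\leqslant\alpha$, the second part of Lemma 8 shows that the sum over this edge does not increase. ■

### 4.2 Approximating Constant-Depth Circuits

Let $f$ be a monotone function computed by a depth $d$ circuit of size at most $M$, where $M\geqslant n$. Let $g$ be Boolean. With $\lambda\geqslant1$ as in Lemma 1, put
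$$m=\lceil2\lambda\rceil,\qquad s=\lceil\log(112m/\epsilon)\rceil,\qquad\tau=\frac1{12sm},\qquad L=\lceil\log(28n/\epsilon)\rceil.$$

We may generate the random order in `Monotonize` as follows. Give each variable an independent uniform label from $\{1,\ldots,m\}$, sort by label, and break ties at random. The labels divide the coordinates into $m$ intervals.

Fix $Q$. The restriction of $f$ to $Q$ again has depth at most $d$ and size at most $M$. For each label, a uniform fiber of the corresponding interval $P$ is a $(1/m)$-random restriction of $Q$. Lemma 1 therefore gives $E[\pi(P)]\leqslant2^{-s}$.

Apply Lemma 9 to the intervals from last to first, starting with $\kappa=1$. In total $\kappa$ falls by $3\tau sm=1/4$. Averaging over $Q$ and the order, we obtain
$$E[\Lambda_0(3/4)]\leqslant4\Pr_{\mathcal D}[f=1,\ g=-1]+4m2^{-s}+n2^{-L}.$$
If $F(x)=-1$, then (5) gives $\psi(3/4-v_0(x))\geqslant(3/4-1/e)^2>1/7$. Thus
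$$\Pr[f(x)=1,\ F(x)=-1]\leqslant28\Pr_{\mathcal D}[f=1,\ g=-1]+28m2^{-s}+7n2^{-L}.\tag{7}$$

For errors in the other direction, let $\bar z$ be the vertex of $Q$ opposite to $z$. Since $\mathrm{hi}(a,b)=-\mathrm{lo}(-b,-a)$, the functions $-v_i(\bar z)$ also satisfy (6). The function $-f(\bar z)$ is monotone on $Q$ and has the same fraction of good fibers as $f$. So the same argument proves (7) with the values 1 and $-1$ interchanged.

We add the two bounds and note that $56m2^{-s}+14n2^{-L}\leqslant\epsilon$. Finally,
$$w=O(s^2m^2L)=O\big((\log M)^{2d-2}\log^3(M/\epsilon)\big).$$
This proves our second main result.

**Theorem 10** *Fix $d\geqslant2$. Let $\mathcal D$ be any product distribution, and let $f$ be a monotone function computed by a depth $d$ circuit of size at most $M$, where $M\geqslant n$. Given any Boolean function $g$, algorithm* `Monotonize` *outputs a monotone formula $F$ with*
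$$E[\mathrm{error}(F,f)]\leqslant28\,\mathrm{error}(g,f)+\epsilon.$$
*The size of $F$ and the running time are $\exp(O((\log M)^{2d-1}\log^3(M/\epsilon)))$.*

Taking $g=f$ gives the following.

**Corollary 11** *Let $f$ be a monotone function in $AC^0$, and let $\mathcal D$ be any product distribution.*

1. *For every constant $k$, the function $f$ is $2^{-\log^kn}$-approximated by a monotone formula of quasipolynomial size.*
2. *For every constant $c>0$, the function $f$ is $2^{-n^{c/3-o(1)}}$-approximated by a monotone formula of size $2^{n^c}$.*

## 5 Learning with Monotone Formulas as Hypotheses

`Monotonize` needs only one sample from $\mathcal D$ and the ability to evaluate $g$. It can therefore be applied to the output of any learning algorithm.

Below we bound the expected error of the resulting formula. Markov's inequality, repetition, and a test on fresh examples then give confidence $1-\delta$. All running times are polynomial in $\log(1/\delta)$, and we suppress this factor.

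### 5.1 Learning under Arbitrary Product Distributions

In the Fourier basis for $\mathcal D$ we have $I_{\mathcal D}(f)=\sum_A|A|\tilde f(A)^2$ [6]. So if $I_{\mathcal D}(f)\leqslant K$, some polynomial of degree at most $K/\epsilon^2$ has mean squared distance at most $\epsilon^2$ from $f$.

Under this condition, the regression algorithm of Kalai *et al.* [18] finds a hypothesis of expected error $O(\epsilon)$ in time $n^{O(K/\epsilon^2)}$. It does not need to know the distribution. We pass its hypothesis to Theorem 5 and rescale $\epsilon$.

**Theorem 12** *Let $K\geqslant1$. Under any product distribution $\mathcal D$, the monotone functions with $I_{\mathcal D}(f)\leqslant K$ can be learned in time $\exp(O((K/\epsilon)^2\log^2n))$, with a monotone formula as the hypothesis.*

### 5.2 Learning Small Constant-Depth Circuits

Now let $\mathcal D$ be constant-bounded. Let $f$ be a monotone function with a depth $d$ circuit of size $M$, and suppose that $M$ and $1/\epsilon$ are both $2^{O((\log n)^{1/(2d+2)})}$.

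By Theorem 21 and Lemma 17 of [30], we can find in polynomial time, with probability at least $9/10$, a hypothesis $h$ with $\mathrm{error}(h,f)\leqslant\epsilon$ and a set $S$ of variables such that
$$i\in S\ \Rightarrow\ 4\mu_i(1-\mu_i)I_{\mathcal D,i}(f)\geqslant\frac\epsilon{2n},\qquad i\notin S\ \Rightarrow\ 4\mu_i(1-\mu_i)I_{\mathcal D,i}(f)\leqslant\frac\epsilon n.$$

We bound $|S|$ as in [30]. Replace every gate which has more than $k$ distinct literals among its inputs by a constant: false for an AND gate and true for an OR gate. For a suitable $k=O(\log n)$, the resulting function $f'$ has $\mathrm{error}(f',f)<\epsilon/(8n)$.

If $f'$ does not depend on $x_i$, then resampling $x_i$ changes $f$ with probability at most $2\,\mathrm{error}(f',f)<\epsilon/(4n)$. This forces $i\notin S$. Hence $|S|\leqslant Mk$.

Set the variables outside $S$ according to a draw from $\mathcal D$, and call the restricted functions $f^*$ and $h^*$. The expected value of $\mathrm{error}(h^*,f^*)$ is at most $\epsilon$. By (1), the expected value of $\mathrm{error}(f^*,f)$ is at most $\epsilon/2$.

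Apply Theorem 10 to $f^*$ and $h^*$ on the variables in $S$, with $Mk$ in place of $M$. This gives expected error $O(\epsilon)$ with respect to $f$, and it takes time $\exp(O(\log^{2d+2}(Mk/\epsilon)))=\mathrm{poly}(n)$.

**Theorem 13** *Fix $d\geqslant2$, and let $M$ and $1/\epsilon$ be $2^{O((\log n)^{1/(2d+2)})}$. Under any constant-bounded product distribution, the monotone functions computed by depth $d$, size $M$ circuits can be learned to error $\epsilon$ in $\mathrm{poly}(n)$ time, with a monotone formula as the hypothesis.*

### 5.3 Agnostic Learning

In Lemma 4 the coefficient of $E[(g-f)^2]$ is exactly 1. The game can therefore replace the projection step in projected gradient descent [32].

Let $\mathcal D$ be uniform, and let $\phi(x)$ be the expected label of $x$. A Boolean hypothesis $h$ then has error $(1-\langle\phi,h\rangle)/2$, where inner products and norms are taken under $\mathcal D$. Let $f$ be a monotone function of total influence at most $K$ whose error is $\mathrm{opt}$.

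Let $T$ be the noise operator which resamples each coordinate with probability $\nu=\epsilon/K$. It is self-adjoint, and (1) gives $\|Tf-f\|_1\leqslant\epsilon$. It multiplies the Fourier coefficient of a set $A$ by $(1-\nu)^{|A|}$.

We estimate the coefficients of $T\phi$ up to degree $\lceil\nu^{-1}\ln(2/\epsilon)\rceil$ and clip the resulting polynomial to $[-1,1]$. With high probability this gives a function $q$ with $\|q-T\phi\|_2\leqslant\epsilon$.

Put
$$\tau=\frac{\epsilon^2}{6K},\qquad L=\lceil\log(3n/\epsilon^2)\rceil,\qquad w=\lceil\gamma^{-1}\ln(12/\epsilon^2)\rceil,\qquad R=\lceil1/\epsilon^2\rceil.$$
Let $h_0=0$. Given $h_j$, let $g_j$ be $h_j+\epsilon q$ clipped to $[-1,1]$. Let $h_{j+1}=V_0^w(r,\cdot)$ be the value of the game for $g_j$, with a fresh string $r$ and fresh prices.

By Lemma 3, stopping the game after $w$ moves changes a squared error by at most $4(1-\gamma)^w\leqslant\epsilon^2/3$. So Lemma 4 gives, conditioned on $h_j$,
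$$E\|h_{j+1}-f\|_2^2\leqslant\|g_j-f\|_2^2+\epsilon^2\leqslant\|h_j-f\|_2^2+2\epsilon\langle q,h_j-f\rangle+2\epsilon^2.$$

Sum over $j<R$ and use $\|h_0-f\|_2=1$. For $j$ uniform in $\{0,\ldots,R-1\}$, we get $E\langle q,h_j\rangle\geqslant\langle q,f\rangle-3\epsilon/2$. Consequently
$$E\langle\phi,Th_j\rangle\geqslant E\langle q,h_j\rangle-\epsilon\geqslant\langle\phi,Tf\rangle-\tfrac72\epsilon\geqslant\langle\phi,f\rangle-\tfrac92\epsilon.$$

Choose $\theta$ uniformly from $[-1,1]$, and take the monotone formula for "$h_j\geqslant\theta$" given by Lemma 3. (For $j=0$ this is a constant.) Replace each variable, independently with probability $\nu$, by a random bit. The resulting monotone formula has expected value $Th_j(x)$ at each $x$. Its expected error is therefore at most $\mathrm{opt}+9\epsilon/4$.

By Markov's inequality, its error is at most $\mathrm{opt}+3\epsilon$ with probability $\Omega(\epsilon)$. We repeat $O(\log(1/\delta)/\epsilon)$ times and keep the best formula on a fresh sample. One evaluation of $h_{j+1}$ uses at most $(n+1)^w$ evaluations of $h_j$, so each repetition takes time $n^{O(wR)}$.

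**Theorem 14** *Let $K\geqslant1$. Under the uniform distribution, the monotone functions of total influence at most $K$ can be agnostically learned to error $\mathrm{opt}+\epsilon$ in time $\exp(K^2\log^2n\cdot\mathrm{poly}(1/\epsilon))$, with a monotone formula as the hypothesis.*

## 6 Open Questions

For constant $\epsilon$, the best size bound in Corollary 6 lies between $2^{\Omega(K)}$ and $2^{O(K^4)}$. Is size $2^{O(K)}$ enough, at least for monotone circuits?

Our approximators alternate between AND and OR polylogarithmically many times. Does every monotone function in $AC^0$ have monotone approximators of quasipolynomial size and *constant* depth?

Finally, can the exponent $1/(2d+2)$ in Theorem 13 be raised to the exponent $1/(d+1)$ of [30]?
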